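# A Finite-Dimensional Proof of the Null Limits of Two Tests for Equality of Several Covariance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Zhang (2016) gave the asymptotic null distributions of a quasi GPF statistic and a quasi $F_{\max}$ statistic for comparing several covariance functions. In this paper, we prove their theorem using the central limit theorem only in finite dimensions. We show that each statistic is nearly determined by finitely many values of the pointwise quasi $F$-statistic. For the integral, this follows from a second moment bound. For the supremum, it follows from a linear regression and the Sudakov–Fernique inequality. No weak convergence in a function space, tightness criterion or smoothness condition is used. Two examples show that the assumptions allow an infinite limiting supremum, and also a finite one with no functional central limit theorem behind it.

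KEY WORDS: Chi-squared-type mixture; equal-covariance function testing; Gaussian comparison; Wishart matrix.

## 1 Introduction

Many tests for functional data are built by computing a classical statistic at each time point and then summarizing the resulting curve. For the one-way ANOVA problem, Zhang and Liang (2013) integrated the pointwise $F$-statistic, and Zhang et al. (2013) took its supremum. Guo and Zhang (2016) carried both constructions over to the equal-covariance function (ECF) testing problem; see Guo et al. (2019) for the journal version. Their main result, Theorem 1, identifies the null limits of the two statistics for Gaussian samples.

The usual route to such limits is to prove a central limit theorem in a function space, handle the denominator uniformly, and apply the continuous mapping theorem. For a supremum this requires regularity. Zhang et al. (2013) assumed a Hölder continuous covariance function, and Dette and Kokot (2020) used a central limit theorem in $C([0,1]^2)$ for an unstudentized covariance statistic. Guo and Zhang (2016) assumed no continuity, and we show below that under their assumptions the limit process need not be tight in the supremum norm. Their proofs are in a supplement which is not part of the arXiv text. We have seen neither it nor the proofs in the journal version, so our comparison is with the route just described. We know of no earlier proof of the supremum limit that covers the non-tight case.

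This paper removes the function-space step. The integral is replaced by an average over finitely many random points, and the supremum by a maximum over finitely many fixed points. The multivariate central limit theorem then gives both limits, under the original assumptions.

The individual devices are known. That finite-dimensional convergence and a moment bound give convergence of integrals is due to Grinblat (1976) and Cremers and Kadelka (1986), and the proof by random sampling is folklore. Lemma 2(a) is the inequality of Chevet (1978) with a larger constant. Lemma 2(b) is a form of a bound of Koltchinskii and Lounici (2017). We prove it by the argument of van Handel (2017, Section 5), whose decoupling step also appears in Levina and Vershynin (2012). The regression in Lemma 4 is the classical partition of a Wishart matrix (Muirhead 1982, Section 3.2). Our contribution is to combine these so that tightness is never needed, and to control the denominator by the deterministic bound (A.4).

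Section 2 states the theorem and explains the argument. Section 3 gives the two examples. The complete proof is in the Appendix.

## 2 Main Results

Consider $k\ge2$ independent samples on $\mathcal T=[a,b]$,

$$y_{ij}(t)=\eta_i(t)+v_{ij}(t),\quad j=1,\dots,n_i;\ i=1,\dots,k,$$

where $v_{i1},\dots,v_{in_i}$ are i.i.d. with mean zero and covariance function $\gamma_i$. The null hypothesis is

$$H_0:\ \gamma_1=\cdots=\gamma_k=\gamma. \tag{2.1}$$

Put $n=\sum_i n_i$, $m_i=n_i-1\ge1$, $\hat v_{ij}=y_{ij}-\bar y_i$, and

$$\hat\gamma_i(s,t)=m_i^{-1}\sum_{j}\hat v_{ij}(s)\hat v_{ij}(t),\qquad \hat\gamma=\sum_i m_i\hat\gamma_i/(n-k).$$

The two sums of squares are

$$\mathrm{SSB}(s,t)=\sum_i m_i[\hat\gamma_i(s,t)-\hat\gamma(s,t)]^2,\qquad \mathrm{SSE}(s,t)=\sum_{i,j}[\hat v_{ij}(s)\hat v_{ij}(t)-\hat\gamma_i(s,t)]^2 .$$

With $0/0=0$, the pointwise statistic and its two summaries are

$$F_n=\frac{\mathrm{SSB}/(k-1)}{\mathrm{SSE}/(n-k)},\qquad T_n=\int_{\mathcal T}\int_{\mathcal T}F_n(s,t)\,ds\,dt,\qquad F_{\max}=\sup_{s,t\in\mathcal T}F_n(s,t).$$

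We work under the conditions of Guo and Zhang (2016).

**Assumption A**

1. All the $v_{ij}$ are Gaussian processes.
2. For each $i$, $n_i/n\to\tau_i\in(0,1)$ as $n\to\infty$.
3. For each $i$, $\sup_t\gamma_i(t,t)<\infty$.

Write $x=(s,t)$. Under A1 and (2.1), the process $v_{11}(s)v_{11}(t)$ has covariance function

$$\varpi(x_1,x_2)=\gamma(s_1,s_2)\gamma(t_1,t_2)+\gamma(s_1,t_2)\gamma(s_2,t_1).$$

Denote its variance and correlation functions by

$$V(x)=\varpi(x,x),\qquad \gamma_\omega(x_1,x_2)=\varpi(x_1,x_2)/\sqrt{V(x_1)V(x_2)}.$$

Three conventions are needed for these objects to be defined.

* The function $\gamma_\omega$ requires $\gamma(t,t)>0$, so points of zero variance are removed from $\mathcal T$. We use only that $\mathcal T$ has finite measure.
* Processes are jointly measurable, so that they can be integrated.
* Suprema are those of separable versions, that is, essential suprema of families of random variables. Each is almost surely a supremum over a countable subfamily. We may therefore fix one countable set $D\subset\mathcal T$ and take all suprema over $D$ or $D^2$. For continuous curves, $F_{\max}$ is the ordinary supremum.

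**Theorem 1** (Guo and Zhang 2016). *Suppose that A1–A3 and (2.1) hold. Let $\omega_1,\dots,\omega_{k-1}$ be independent centered Gaussian processes with covariance function $\gamma_\omega$, and put $F=(k-1)^{-1}\sum_{i=1}^{k-1}\omega_i^2$. Then, as $n\to\infty$,*

$$T_n\xrightarrow{d}T_0=\int_{\mathcal T}\int_{\mathcal T}F(s,t)\,ds\,dt\overset{d}{=}(k-1)^{-1}\sum_{r=1}^\infty\lambda_rA_r, \tag{2.2}$$

*where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\gamma_\omega$ and the $A_r$ are i.i.d. $\chi^2_{k-1}$, and*

$$F_{\max}\xrightarrow{d}F_0=\sup_{s,t\in\mathcal T}F(s,t). \tag{2.3}$$

The proof also shows when $F_0$ is finite. If $v_{11}(t)/\sqrt{\gamma(t,t)}$ is almost surely bounded, then $F_0<\infty$ almost surely. Otherwise $F_0=\infty$ almost surely, and (2.3) means that $F_{\max}\to\infty$ in probability.

To describe the argument, let $\mathbf z_n=(z_1,\dots,z_k)^T$ with $z_i=\sqrt{m_i}(\hat\gamma_i-\gamma)$, and let $V_n=\mathrm{SSE}/(n-k)$. Let $\mathbf P_n$ be the orthogonal projection of $\mathbb R^k$ onto the complement of $(\sqrt{m_1},\dots,\sqrt{m_k})^T$. The $i$-th entry of $\mathbf P_n\mathbf z_n$ is $\sqrt{m_i}(\hat\gamma_i-\hat\gamma)$. Hence, as in Guo and Zhang (2016),

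$$(k-1)F_n=|\mathbf P_n\mathbf z_n|^2/V_n, \tag{2.4}$$

where $|\cdot|$ is the Euclidean norm. By A2, $\mathbf P_n$ tends to a projection $\mathbf P$ of rank $k-1$.

It follows from (2.4) that $F_n$ converges to $F$ at any finite set of points. A uniform bound on $\mathrm EF_n^2(x)$ then gives (2.2). For (2.3), we regress each curve on finitely many of its own values, which splits $z_i$ into three parts. The fitted–fitted part depends on one Wishart matrix of fixed size. The fitted–residual part is exactly Gaussian given the regressors. The residual–residual part is uniformly small, because the residuals have small variance. The residual curves themselves need not be uniformly small, and this is why no continuity is needed.

## 3 Two Illustrative Examples

**Example 1.** Let $v$ be Brownian motion on $(0,1]$. By the law of the iterated logarithm, $v(t)/\sqrt t$ is unbounded near $0$. Thus $F_{\max}\to\infty$ in probability, while $T_n$ has the finite limit (2.2). Assumption A therefore does not guarantee a finite $F_0$.

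**Example 2.** Let $g_0,g_1,\dots$ be i.i.d. $N(0,1)$. On $[0,1]$, put

$$v(0)=g_0,\qquad v(1/l)=g_0+g_l/\sqrt{\log(l+1)},\quad l\ge1,$$

and interpolate linearly. The variance lies between $1$ and $1+1/\log2$, and the paths are bounded. Hence (2.3) holds with $F_0<\infty$.

However, $v(1/l)-v(0)$ tends to $0$ in mean square and has upper limit $\sqrt2$ almost surely. By (A.8) below, $\omega_1(0,1/l)-\omega_1(0,0)$ also tends to $0$ in mean square but not almost surely. A tight Gaussian element of $\ell^\infty(D^2)$ has paths that are continuous in its mean square pseudometric (van der Vaart and Wellner 1996, Example 1.5.10). So $\omega_1$ is not tight, and (2.3) cannot be deduced here from weak convergence to a tight limit in the supremum norm.

## Appendix

Besides the multivariate central limit theorem and elementary moment inequalities, we use three standard facts. In the first two, the processes are centered Gaussian and have a countable index set.

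**(F1)** (Sudakov–Fernique; Adler and Taylor 2007, Theorem 2.2.3.) If $\mathrm E(X_\alpha-X_\beta)^2\le \mathrm E(Y_\alpha-Y_\beta)^2$ for all $\alpha,\beta$, then $\mathrm E\sup X\le \mathrm E\sup Y$.

**(F2)** (Landau and Shepp 1970.) Either $\mathrm E\sup|X|<\infty$, or $\sup|X|=\infty$ almost surely.

**(F3)** (Billingsley 1999, Theorem 3.2.) Suppose that real random variables satisfy $X_{n,q}\xrightarrow{d}X_q$ as $n\to\infty$ and $X_q\xrightarrow{d}X$ as $q\to\infty$. If $\lim_q\limsup_nP(|Y_n-X_{n,q}|>\epsilon)=0$ for every $\epsilon>0$, then $Y_n\xrightarrow{d}X$.

Replacing $y_{ij}(t)$ by $v_{ij}(t)/\sqrt{\gamma(t,t)}$ changes neither $F_n$ nor $\gamma_\omega$. We therefore assume that $\eta_i=0$ and $\gamma(t,t)=1$, so that $V=1+\gamma^2\in[1,2]$. We write $v$ for a generic curve, $\|f\|$ for the supremum of $|f|$ over $D$ or $D^2$, and $\mathbf g$ for a standard normal vector.

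Taking $m_i$ orthonormal contrasts within the $i$-th sample gives

$$z_i(s,t)=m_i^{-1/2}[\mathbf v_i(s)^T\mathbf v_i(t)-m_i\gamma(s,t)], \tag{A.1}$$

where $\mathbf v_i$ consists of $m_i$ independent copies of $v$, and $\mathbf v_1,\dots,\mathbf v_k$ are independent.

**Lemma 1.** *For each $x$, $V_n(x)\to V(x)$ in probability. The finite-dimensional distributions of $F_n$ converge to those of $F$. Moreover, $\sup_{n,x}\mathrm EF_n^2(x)<\infty$.*

*Proof.* The contribution of the $i$-th sample to SSE, divided by $n_i$, is a fixed polynomial in $1/m_i$ and the sample moments $n_i^{-1}\sum_jv_{ij}^\alpha(s)v_{ij}^\beta(t)$, $0\le\alpha,\beta\le2$. Its value at $0$ and the population moments is $V(x)$. The population moments are bounded. By the Marcinkiewicz–Zygmund inequality, each sample moment is within $O(n^{-1/2})$ of its mean in every $L^p$, uniformly in $x$. Expanding the polynomial and using Hölder's inequality, we get

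$$\sup_x\mathrm E|V_n(x)-V(x)|^{12}=O(n^{-6}). \tag{A.2}$$

By (A.1), the finite-dimensional distributions of $\mathbf z_n$ converge to those of a vector $\mathbf W$ of $k$ independent centered Gaussian processes with covariance function $\varpi$. By (2.4) and (A.2), those of $(k-1)F_n$ converge to those of

$$|\mathbf P\mathbf W|^2/V=\sum_{i=1}^{k-1}\big(\mathbf c_i^T\mathbf W/\sqrt V\big)^2, \tag{A.3}$$

where the $\mathbf c_i$ form an orthonormal basis of the range of $\mathbf P$. The processes $\mathbf c_i^T\mathbf W/\sqrt V$ are independent with covariance function $\gamma_\omega$, as required.

For the moment bound, note that the average over $j$ of $\hat v_{ij}(s)\hat v_{ij}(t)-\hat\gamma_i(s,t)$ is $-\hat\gamma_i(s,t)/n_i$. Hence $\mathrm{SSE}\ge\sum_i\hat\gamma_i^2/n_i$, while $\mathrm{SSB}\le\sum_im_i\hat\gamma_i^2$. So, for any data,

$$F_n\le n^3. \tag{A.4}$$

Splitting according to whether $V_n(x)\ge1/2$ gives

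$$\mathrm EF_n^2(x)\le4\mathrm E|\mathbf z_n(x)|^4+n^6P\{V_n(x)<1/2\}.$$

The first term is uniformly bounded by (A.1), and the second by (A.2) and Markov's inequality. ∎

Lemma 1 is all that (2.2) requires. The next three lemmas are for (2.3).

**Lemma 2.** *Let $u$ be a centered Gaussian process on $D$ with $\mathrm Eu^2(t)\le\sigma^2$ and $\mathrm E\|u\|\le w<\infty$. Let $\mathbf u$ consist of $m$ independent copies of $u$.*

*(a) If $\nu$ is a seminorm on $\mathbb R^m$ with $\nu(\cdot)\le K|\cdot|$, then*
$$\mathrm E\sup_t\nu(\mathbf u(t))\le\sqrt2\,[\sigma\mathrm E\nu(\mathbf g)+Kw].$$

*(b) The process $e(s,t)=m^{-1/2}[\mathbf u(s)^T\mathbf u(t)-m\mathrm Eu(s)u(t)]$ satisfies*
$$\mathrm E\|e\|\le7\sigma w+4w^2/\sqrt m.$$

*Proof.* (a) Write $\nu(\mathbf p)=\sup_{\mathbf y\in B}\mathbf y^T\mathbf p$, with $B$ a countable subset of the ball of radius $K$. For $\mathbf y,\mathbf y'\in B$,

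$$\mathrm E[\mathbf y^T\mathbf u(t)-\mathbf y'^T\mathbf u(t')]^2\le2\sigma^2|\mathbf y-\mathbf y'|^2+2K^2\mathrm E[u(t)-u(t')]^2.$$

The right side is the increment variance of $\sqrt2[\sigma\mathbf y^T\mathbf g+Ku(t)]$, with $\mathbf g$ independent of $u$. Now apply (F1).

(b) Let $\mathbf u'$ be an independent copy of $\mathbf u$. Use Jensen's inequality, and then replace $(\mathbf u,\mathbf u')$ by $(\mathbf u+\mathbf u',\mathbf u-\mathbf u')/\sqrt2$, which has the same law. This gives

$$\sqrt m\,\mathrm E\|e\|\le\mathrm E\sup_{s,t}|\mathbf u(s)^T\mathbf u(t)-\mathbf u'(s)^T\mathbf u'(t)|\le2\mathrm E\sup_{s,t}|\mathbf u(s)^T\mathbf u'(t)|.$$

Given $\mathbf u'$, apply (a) with $\nu(\mathbf p)=\sup_t|\mathbf p^T\mathbf u'(t)|$ and $K=\|\mathbf u'\|$. Since $\mathbf g^T\mathbf u'$ has the law of $|\mathbf g|u$, the unconditional mean of $\nu(\mathbf g)$ is at most $\sqrt m\,w$. By (a) for the Euclidean norm, $\mathrm EK\le\sqrt2(\sigma\sqrt m+w)$. Therefore $\sqrt m\,\mathrm E\|e\|\le(4+2\sqrt2)\sigma w\sqrt m+4w^2$. ∎

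From now on let $w=\mathrm E\|v\|$, and suppose in Lemmas 3 and 4 that $w<\infty$. If $q$ of the variables $v(t)$, $t\in D$, are pairwise more than $\sigma$ apart in $L^2$, then (F1) gives $w\ge2^{-1/2}\sigma\,\mathrm E\max_{l\le q}g_l$. This bounds $q$. So for every $\sigma>0$ there are a finite set $\mathcal N\subset D$ and a map $\pi:D\to\mathcal N$ with

$$\mathrm E[v(t)-v(\pi t)]^2\le\sigma^2,\qquad t\in D. \tag{A.5}$$

**Lemma 3.** *If $w<\infty$, then $\|V_n-V\|\to0$ in probability.*

*Proof.* Let $\hat{\mathbf v}(t)\in\mathbb R^n$ collect the $\hat v_{ij}(t)$, and let $|\cdot|_4$ be the $\ell^4$ norm. Then $\sqrt{\mathrm{SSE}(s,t)}=|\mathbf L\mathbf p|$, where $p_{ij}=\hat v_{ij}(s)\hat v_{ij}(t)$ and $(\mathbf L\mathbf p)_{ij}=p_{ij}-m_i^{-1}\sum_lp_{il}$. The matrix $\mathbf L$ is symmetric with eigenvalues $1$ and $-1/m_i$, so it is a contraction. By the Cauchy–Schwarz inequality,

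$$\big|\sqrt{\mathrm{SSE}(s,t)}-\sqrt{\mathrm{SSE}(\pi s,\pi t)}\big|\le2B_1B_2,$$

where $B_1=\sup_t|\hat{\mathbf v}(t)|_4$ and $B_2=\sup_t|\hat{\mathbf v}(t)-\hat{\mathbf v}(\pi t)|_4$. Also, (A.5) gives $|\gamma(s,t)-\gamma(\pi s,\pi t)|\le2\sigma$. Hence

$$\|\sqrt{V_n}-\sqrt V\|\le\frac{2B_1B_2}{\sqrt{n-k}}+\max_{\mathcal N^2}|\sqrt{V_n}-\sqrt V|+2\sigma. \tag{A.6}$$

The middle term is $o_P(1)$ by Lemma 1.

Let $\mathbf C$ be the orthogonal projection that subtracts group means. The seminorm $\nu(\mathbf p)=|\mathbf C\mathbf p|_4$ satisfies $\nu(\cdot)\le|\cdot|$ and $\mathrm E\nu(\mathbf g)\le(3n)^{1/4}$. Lemma 2(a), applied to $v$ and to $v-v\circ\pi$, yields

$$\limsup_n n^{-1/4}\mathrm EB_1\le2,\qquad\limsup_n n^{-1/4}\mathrm EB_2\le2\sigma.$$

Since $\mathrm E\sqrt{B_1B_2}\le\sqrt{\mathrm EB_1\,\mathrm EB_2}$, Markov's inequality gives $\limsup_nP(B_1B_2>\epsilon\sqrt n)\le2\sqrt{\sigma/\epsilon}$. Letting $\sigma\to0$ in (A.6) completes the proof. ∎

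Choose finite sets $D_q\uparrow D$. For a bounded function $\mathbf f:D^2\to\mathbb R^k$, put

$$\Delta_q(\mathbf f)=\sup_{D^2}\frac{|\mathbf P\mathbf f|}{\sqrt V}-\max_{D_q^2}\frac{|\mathbf P\mathbf f|}{\sqrt V}.$$

Then $\Delta_q(\mathbf f)\downarrow0$ as $q\to\infty$, and $|\Delta_q(\mathbf f)-\Delta_q(\mathbf f')|\le2\|\mathbf f-\mathbf f'\|$.

**Lemma 4.** *If $w<\infty$, then $\|\mathbf z_n\|=O_P(1)$ and $\lim_q\limsup_n\mathrm E[\Delta_q(\mathbf z_n)\wedge1]=0$.*

*Proof.* Fix $\sigma>0$. Let $\boldsymbol\xi\sim N(\mathbf 0,\mathbf I_d)$ be an orthonormal basis of the span of $\{v(t):t\in\mathcal N\}$. Regression on $\boldsymbol\xi$ gives

$$v(t)=\mathbf a(t)^T\boldsymbol\xi+u(t),$$

where $|\mathbf a(t)|\le1$ and $u$ is independent of $\boldsymbol\xi$. By (A.5), $\mathrm Eu^2(t)\le\sigma^2$. Since $u(t)=\mathrm E[v(t)\mid u]$, Jensen's inequality gives $\mathrm E\|u\|\le w$.

Accordingly, $\mathbf v_i(t)=\mathbf G_i\mathbf a(t)+\mathbf u_i(t)$, where $\mathbf G_i$ is an $m_i\times d$ standard normal matrix independent of $\mathbf u_i$. For $m_i\ge d$, put

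$$\mathbf S_i=\mathbf G_i^T\mathbf G_i/m_i,\qquad\mathbf H_i=\sqrt{m_i}(\mathbf S_i-\mathbf I_d),\qquad\tilde{\mathbf u}_i=(\mathbf G_i^T\mathbf G_i)^{-1/2}\mathbf G_i^T\mathbf u_i.$$

The matrix $(\mathbf G_i^T\mathbf G_i)^{-1/2}\mathbf G_i^T$ has orthonormal rows. So, given $\mathbf G_i$, the vector $\tilde{\mathbf u}_i$ consists of $d$ independent copies of $u$. Thus $\tilde{\mathbf u}=(\tilde{\mathbf u}_i)_{i\le k}$ is almost surely bounded, is independent of $\mathbf H=(\mathbf H_i)_{i\le k}$, and has a law that does not depend on $n$.

Expanding (A.1), we obtain

$$z_i(s,t)=\mathbf a(s)^T\mathbf H_i\mathbf a(t)+\mathbf a(s)^T\mathbf S_i^{1/2}\tilde{\mathbf u}_i(t)+\mathbf a(t)^T\mathbf S_i^{1/2}\tilde{\mathbf u}_i(s)+e_i(s,t), \tag{A.7}$$

where $e_i$ is the process of Lemma 2(b) formed from $\mathbf u_i$. By the multivariate central limit theorem, $\mathbf H$ converges in distribution to some $\mathbf H_\infty$, which we take independent of $\tilde{\mathbf u}$. In particular $\mathbf S_i^{1/2}\to\mathbf I_d$ in probability. Define $\mathbf h(\mathbf H,\tilde{\mathbf u})$ to have entries

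$$h_i(s,t)=\mathbf a(s)^T\mathbf H_i\mathbf a(t)+\mathbf a(s)^T\tilde{\mathbf u}_i(t)+\mathbf a(t)^T\tilde{\mathbf u}_i(s).$$

Then (A.7) gives

$$\|\mathbf z_n-\mathbf h(\mathbf H,\tilde{\mathbf u})\|\le\sum_i\|e_i\|+o_P(1).$$

Together with Lemma 2(b), this shows that $\|\mathbf z_n\|=O_P(1)$.

For fixed bounded $\tilde{\mathbf u}$, the quantity $\Delta_q(\mathbf h(\mathbf H,\tilde{\mathbf u}))$ is a continuous function of the finitely many entries of $\mathbf H$. Conditioning on $\tilde{\mathbf u}$ and using Lemma 2(b), we get

$$\limsup_n\mathrm E[\Delta_q(\mathbf z_n)\wedge1]\le\mathrm E[\Delta_q(\mathbf h(\mathbf H_\infty,\tilde{\mathbf u}))\wedge1]+14k\sigma w.$$

The function $\mathbf h(\mathbf H_\infty,\tilde{\mathbf u})$ is almost surely bounded. So the first term on the right tends to $0$ as $q\to\infty$, by dominated convergence. Finally let $\sigma\to0$. ∎

**Proof of Theorem 1.** We first prove (2.2). Let $\mu$ be the area of $\mathcal T^2$. Let $x_1,x_2,\dots$ be i.i.d. uniform on $\mathcal T^2$, independent of all the processes, and put

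$$T_{n,q}=\frac\mu q\sum_{l=1}^qF_n(x_l),\qquad T_{0,q}=\frac\mu q\sum_{l=1}^qF(x_l).$$

Conditioning on the points and using Lemma 1 shows that $T_{n,q}\xrightarrow{d}T_{0,q}$. Conditioning instead on the processes gives

$$\mathrm E(T_n-T_{n,q})^2\le\frac{\mu^2}q\sup_{n,x}\mathrm EF_n^2(x),\qquad\mathrm E(T_0-T_{0,q})^2\le\frac{3\mu^2}q.$$

Hence $T_n\xrightarrow{d}T_0$ by Lemma 1 and (F3).

The operator with kernel $\gamma_\omega$ has trace $\mu<\infty$. In an orthonormal basis of its eigenfunctions, the coefficients of $\omega_i$ are independent $N(0,\lambda_r)$ variables. Parseval's identity then gives the series in (2.2).

We now prove (2.3). By Lemma 1, $\max_{D_q^2}F_n\xrightarrow{d}\max_{D_q^2}F$, and the latter increases to $F_0$ as $q\to\infty$. In particular,

$$P(F_0>c)\le\liminf_nP(F_{\max}>c)\quad\text{for every }c. \tag{$*$}$$

Suppose first that $w=\infty$, and fix $s_0\in D$. Comparing covariances shows that, as processes in $t$,

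$$\sqrt{V(s_0,t)}\,\omega_1(s_0,t)\overset d=v(t)+\gamma(s_0,t)g, \tag{A.8}$$

with $g\sim N(0,1)$ independent of $v$. By (F2), the right side is almost surely unbounded. So $F_0=\infty$ almost surely, and $(*)$ gives $F_{\max}\to\infty$ in probability.

Suppose next that $w<\infty$. Since $\mathbf P_n\to\mathbf P$ and $V\ge1$, Lemmas 3 and 4 give

$$\big\|\mathbf P_n\mathbf z_n/\sqrt{V_n}-\mathbf P\mathbf z_n/\sqrt V\big\|=o_P(1).$$

Thus $F_{\max}=O_P(1)$, and $(*)$ shows that $F_0<\infty$ almost surely. Moreover, by (2.4),

$$\sqrt{F_{\max}}-\max_{D_q^2}\sqrt{F_n}=(k-1)^{-1/2}\Delta_q(\mathbf z_n)+o_P(1).$$

Lemma 4 and (F3) now give $\sqrt{F_{\max}}\xrightarrow{d}\sqrt{F_0}$, which proves (2.3). ∎
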